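\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cconv}{\overline{\operatorname{conv}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}

\title[Best replies and property (C)]{Minimax theorems with best replies and Corson's property (C)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\subjclass{Primary 49J35, 46B26, Secondary 46G10, 46B20, 91A05}

\begin{abstract}
Let $X$ and $Y$ be nonempty closed convex subsets of Banach spaces. Consider the real-valued functions on $X\times Y$ which are convex, lower semicontinuous and attain their infimum in the first variable, and are concave, upper semicontinuous and attain their supremum in the second. We prove that all of them satisfy the minimax equality if and only if at least one of the two sets is bounded and at least one has Corson's property (C). If $X$ is bounded and $Y$ has property (C), then attainment of the suprema is enough and concavity can be relaxed to quasiconcavity. The proofs use an integral form of Simons' inequality and a characterization of property (C) by barycenters of bounded maps that need not be measurable. We give applications to James boundaries and isometric preduals.
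\end{abstract}
\maketitle
{\bf Keywords:} Minimax equality, Simons inequality, best reply, property (C), Pettis integral, James boundary.

\section{Introduction}

Let $X$ and $Y$ be nonempty sets and $f:X\times Y\to\R$. As in \cite{Ba}, a property holds \emph{on $X$} when all the functions $f(\cdot,y)$ have it, and \emph{on $Y$} when all the functions $f(x,\cdot)$ have it. Thus $f$ \emph{attains its suprema on $Y$} when every $f(x,\cdot)$ has a maximum, that is, when the maximizing player has a best reply to each $x$. Attainment of the infima on $X$ is understood in the same way. If $X$ and $Y$ are convex subsets of real Banach spaces, we call $f$ a \emph{saddle function} when it is convex and lower semicontinuous on $X$, and concave and upper semicontinuous on $Y$.

By the theorems of Fan \cite{Fa} and Sion \cite{Sio}, a saddle function satisfies
$$\inf_{x\in X}\sup_{y\in Y}f(x,y)=\sup_{y\in Y}\inf_{x\in X}f(x,y)\qquad(\bullet)$$
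as soon as one of the two sets is weakly compact. Simons \cite{Si2} showed that weak compactness is in turn characterized by minimax equalities. Bachir \cite[Corollary 1]{Ba} proved, under boundedness and generalized convexity assumptions, that $(\bullet)$ holds exactly when every net $(x_\alpha)$ in $X$ satisfies
$$\inf_{x\in X}\sup_{y\in Y}f(x,y)\leq\sup_{y\in Y}\limsup_\alpha f(x_\alpha,y).\qquad(\bullet\bullet)$$

For sequences, $(\bullet\bullet)$ is Simons' inequality \cite{Si1,DF,KO}. Its main hypothesis is the attainment of the suprema, as in James' theorem. This suggests that best replies could take the place of compactness in $(\bullet)$. Bachir obtained a result of this kind for bounded $f$ when the functions $f(\cdot,y)$ span a separable subspace of $\ell^\infty(X)$, since nets then reduce to sequences \cite[Corollary 3]{Ba}. Related one-sided results for linear functionals, under sequential hypotheses, are in \cite{COP}. Here we find all the pairs of closed convex subsets of Banach spaces on which best replies force $(\bullet)$.

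The answer involves a notion of Corson \cite{Co} and Pol \cite{Po}. A closed convex subset $Y$ of a Banach space has \emph{property (C)} if a family of closed convex subsets of $Y$ has nonempty intersection whenever all its countable subfamilies do. Separable spaces, reflexive spaces and all weakly Lindel\"of spaces have it. So does the space of continuous functions on the double arrow space, which is not weakly Lindel\"of. The spaces $\ell^\infty$, $\ell^1(\omega_1)$ and $C[0,\omega_1]$ do not.

\vskip3mm
\paragraph{\bf A. Best replies for both players.} Our main result (Theorem \ref{main}) states that, for nonempty closed convex subsets $X$ and $Y$ of Banach spaces, the following are equivalent:

$(a)$ every saddle function on $X\times Y$ which attains its infima on $X$ and its suprema on $Y$ satisfies $(\bullet)$;

$(b)$ at least one of $X$, $Y$ is bounded, and at least one of $X$, $Y$ has property (C).

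The two requirements in $(b)$ may be met by different sets, and the functions need not be bounded. When $(b)$ fails, we construct a Lipschitz counterexample.

\vskip3mm
\paragraph{\bf B. Best replies for one player.} If $X$ is bounded and $Y$ has property (C), the attainment of the suprema alone gives $(\bullet)$, even when $f$ is only quasiconcave on $Y$. We prove this as a two-function inequality (Theorem \ref{onesided}). Its validity for all bounded $X$ characterizes property (C) of $Y$, and so does the passage from sequences to nets in Simons' inequality (Corollary \ref{nets}). It also follows that property (C) can replace separability in Bachir's result (Corollary \ref{free}).

\vskip3mm
The proof of the positive results has two parts. We first show that the best reply to a suitable random point of $X$ is good, on average, against each member of a given sequence (Theorem \ref{integral}). This reply need not be measurable in any sense, so it has no integral in the usual meaning. We then show that property (C) is exactly the condition under which arbitrary bounded maps have barycenters (Theorem \ref{bary}). For bounded scalarly measurable maps, the existence of a barycenter is the known Pettis integral property of spaces with property (C) \cite[Chapter 5]{Ta}.

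Section \ref{S2} treats barycenters and Section \ref{S3} the integral form of Simons' inequality. The minimax theorems are proved in Section \ref{S4}, and Section \ref{S5} contains two applications.

\section{Property (C) and barycenters}\label{S2}

In this section $Y$ is a nonempty closed convex subset of a Banach space $F$. We write $B_F$ for the closed unit ball and $\cconv$ for the norm-closed convex hull. The next lemma is a variant of the arguments of Corson and Pol \cite{Co,Po}. We prove it in the form that we use.

\begin{lemma}\label{freeseq}
The set $Y$ fails property (C) if and only if there are bounded families $(y_\alpha)_{\alpha<\omega_1}$ in $Y$ and $(\varphi_\alpha)_{\alpha<\omega_1}$ in $F^*$ such that
\begin{equation}\label{eqfree}
\varphi_\alpha(y_\beta)=0\ \text{ for }\beta<\alpha,\qquad \varphi_\alpha(y_\beta)\geq1\ \text{ for }\beta\geq\alpha.
\end{equation}
In that case the sets $\cconv\{y_\beta:\beta\geq\alpha\}$, $\alpha<\omega_1$, have empty intersection.
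\end{lemma}

\begin{proof}
Assume \eqref{eqfree} and put $Y_\alpha=\cconv\{y_\beta:\beta\geq\alpha\}$. Countably many of these sets always meet. A point $z\in Y_0$ lies in the closed convex hull of countably many $y_\beta$, so $\varphi_\alpha(z)=0$ for large $\alpha$. Since $\varphi_\alpha\geq1$ on $Y_\alpha$, we get $\bigcap_\alpha Y_\alpha=\emptyset$.

Conversely, suppose that $Y$ fails (C). Call a family of nonempty closed convex subsets of $Y$ \emph{bad} if it is stable under countable intersections and has empty intersection. Bad families exist. Suppose that a countable union of closed balls meets every member of a bad family $\mathcal C$. By stability, one of these balls $B$ meets every member, and then $\{C\cap B:C\in\mathcal C\}$ is bad. In particular, there is a bad family $\mathcal C_0$ whose members lie in one ball.

We claim that there are $\varepsilon>0$ and a bad family $\mathcal C$, lying in one ball, such that every separable subspace of $F$ is at distance at least $\varepsilon$ from some member of $\mathcal C$. If not, the previous observation can be applied successively to balls of radii $1,1/2,\dots$, centered at each step on a countable dense subset of a separable subspace. This gives closed balls $B_k$ of radius $1/k$ with $C\cap B_1\cap\dots\cap B_k\neq\emptyset$ for all $k$ and all $C\in\mathcal C_0$. By completeness, $\bigcap_kB_k$ is a single point, which belongs to every $C\in\mathcal C_0$. This contradiction proves the claim.

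We now proceed by recursion. At stage $\alpha$, choose $C_\alpha\in\mathcal C$ at distance at least $\varepsilon$ from $G_\alpha=\operatorname{span}\{y_\beta:\beta<\alpha\}$. The Hahn--Banach theorem gives $\varphi_\alpha$ with $\|\varphi_\alpha\|\leq1/\varepsilon$, $\varphi_\alpha=0$ on $G_\alpha$ and $\varphi_\alpha\geq1$ on $C_\alpha$. Then choose $y_\alpha\in\bigcap_{\beta\leq\alpha}C_\beta$.
\end{proof}

Let $(\Omega,\Sigma,P)$ be a probability space. Every bounded function $g:\Omega\to\R$ has a \emph{measurable envelope} $g^*$ (see \cite[Section 1.2]{VW}). This is a measurable function with $g\leq g^*\leq\sup g$ everywhere, and $g^*\leq h$ almost everywhere for each measurable $h\geq g$. By minimality, for every $\delta>0$ the set $\{g>g^*-\delta\}$ meets each measurable set of positive measure.

\begin{definition}
Let $\eta:\Omega\to Y$ be any bounded map. A point $z\in F$ is a barycenter of $\eta$ if
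$$\varphi(z)\leq p_\eta(\varphi):=\int(\varphi\circ\eta)^*\,dP\quad\text{for all }\varphi\in F^*.$$
\end{definition}

The barycenters form a closed convex subset of $\cconv\,\eta(\Omega)$, possibly empty.

\begin{theorem}\label{bary}
The following are equivalent.

$(a)$ $Y$ has property (C).

$(b)$ Every bounded map from a probability space into $Y$ has a barycenter.

When they hold, $p_\eta$ is the support function of the set of barycenters of $\eta$, for every such map $\eta$.
\end{theorem}

\begin{proof}
$(b)\Rightarrow(a)$. Suppose that (C) fails and take $(y_\alpha)$ from Lemma \ref{freeseq}. Give $\omega_1$ the countable--cocountable probability and put $\eta(\alpha)=y_\alpha$. A barycenter would belong to $\cconv\{y_\beta:\beta\geq\alpha\}$ for every $\alpha$, which is impossible.

$(a)\Rightarrow(b)$. The functional $p=p_\eta$ is finite and sublinear. If it is $w^*$-lower semicontinuous, it is the supremum of its $w^*$-continuous linear minorants, which gives $(b)$ and the last assertion. Suppose that it is not. By the Krein--\v Smulian theorem, there are $\delta>0$ and a bounded net $(\theta_i)$ in $F^*$, $w^*$-convergent to some $\theta$, with $p(\theta_i)\leq p(\theta)-3\delta$ for all $i$. We shall produce families satisfying \eqref{eqfree}.

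\vskip2mm
{\bf Step 1.} Put $H_i=(\theta_i\circ\eta)^*$, $H=(\theta\circ\eta)^*$ and
$$U_i=\{H-H_i>2\delta\},\qquad \Omega'=\{\theta\circ\eta>H-\delta\},\qquad \psi_i=(\theta-\theta_i)/\delta.$$
The functions $H-H_i$ are uniformly bounded and have integrals at least $3\delta$. Hence $\inf_iP(U_i)>0$. The net $(\psi_i)$ is bounded and $w^*$-null, and
\begin{equation}\label{eqpsi}
\psi_i(\eta(t))\geq1\quad\text{for }t\in U_i\cap\Omega'.
\end{equation}
Passing to a subnet, assume that $\boldsymbol 1_{U_i}\to u$ weakly in $L^2(P)$, where $0\leq u\leq1$. The set $W=\{u>0\}$ has positive measure.

For each $k\geq1$, the indicators of the Cartesian powers $U_i^k$ converge weakly in $L^2(P^k)$ to $u\otimes\dots\otimes u$, as one sees by testing on elementary tensors. Given an index $j$, let $G_{j,k}$ have maximal measure among the countable unions of sets $U_i^k$ with $i\geq j$. Then $P^k(U_i^k\setminus G_{j,k})=0$ for all $i\geq j$. Taking the limit, $u\otimes\dots\otimes u$ vanishes almost everywhere outside $G_{j,k}$. Thus
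\begin{equation}\label{eqG}
G_{j,k}\subset\bigcup_{i\geq j}U_i^k,\qquad P^k(W^k\setminus G_{j,k})=0.
\end{equation}

{\bf Step 2.} For $0\leq l\leq k$, call $\mathbf t\in W^l$ \emph{$(j,k)$-good} if $(\mathbf t,\mathbf t')\in G_{j,k}$ for almost all $\mathbf t'\in W^{k-l}$. For $l=k$ this means $\mathbf t\in G_{j,k}$. The empty tuple is good by \eqref{eqG}. By Fubini's theorem, if $\mathbf t$ is good and $l<k$, then $(\mathbf t,t)$ is good for almost every $t\in W$.

We choose points $t_\alpha\in W\cap\Omega'$, $\alpha<\omega_1$, by recursion, and write $y_\alpha=\eta(t_\alpha)$. As soon as the points indexed by a finite set $I$ have been chosen, we fix for each $m\geq1$ an index $j(I,m)$ such that
\begin{equation}\label{eqsmall}
|\psi_i(y_\beta)|\leq1/m\quad\text{for }\beta\in I,\ i\geq j(I,m).
\end{equation}
We impose the following requirement. Whenever $I,J$ are finite, each element of $I$ is smaller than each element of $J$, $m\geq1$ and $k\geq|J|\geq1$, the tuple $(t_\beta)_{\beta\in J}$, listed by increasing $\beta$, is $(j(I,m),k)$-good.

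At stage $\alpha$, the new conditions are those with $\max J=\alpha$, and there are countably many of them. In each, the tuple indexed by $J\setminus\{\alpha\}$ is already good, so the condition holds for almost every choice of $t_\alpha\in W$. Since $\Omega'$ meets every set of positive measure, the recursion can be continued.

\vskip2mm
{\bf Step 3.} Fix $\alpha<\omega_1$. Let $I\subset[0,\alpha)$ and $\emptyset\neq J\subset[\alpha,\omega_1)$ be finite, and let $m\geq1$. The requirement with $k=|J|$ and \eqref{eqG} give $i\geq j(I,m)$ with $t_\beta\in U_i$ for all $\beta\in J$. By \eqref{eqpsi} and \eqref{eqsmall},
$$|\psi_i(y_\beta)|\leq1/m\ \text{ for }\beta\in I,\qquad \psi_i(y_\beta)\geq1\ \text{ for }\beta\in J.$$
By $w^*$-compactness, there is $\varphi_\alpha$ satisfying \eqref{eqfree} with $\|\varphi_\alpha\|\leq\sup_i\|\psi_i\|$. By Lemma \ref{freeseq}, this contradicts $(a)$.
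\end{proof}

Barycenters will enter the minimax theorems through the two statements below.

\begin{proposition}\label{jensen}
Suppose that $Y$ has property (C). Let $(\Omega,\Sigma,P)$ be a probability space and $\eta:\Omega\to Y$ a bounded map.

$(i)$ Let $z$ be a barycenter of $\eta$. If $g:Y\to\R$ is concave and upper semicontinuous, and $h\leq g\circ\eta$ is bounded and measurable, then $g(z)\geq\int h\,dP$.

$(ii)$ If $(A_n)\subset\Sigma$ and $\inf_nP(A_n)>0$, then some weakly compact convex subset of $Y$ meets all the sets $\cconv\,\eta(A_n)$.
\end{proposition}

\begin{proof}
$(i)$ The set $\Gamma=\{(y,s)\in Y\times\R:s\leq g(y)\}$ is closed and convex. Suppose that $\varphi(y)+cs\leq d$ on $\Gamma$, where $\varphi\in F^*$ and $c,d\in\R$. Then $\varphi\circ\eta\leq d-ch$, so $\varphi(z)\leq d-c\int h\,dP$. By the Hahn--Banach theorem, $(z,\int h\,dP)\in\Gamma$.

$(ii)$ Let $R=\sup\|\eta\|$. For $A\in\Sigma$, put
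$$Q_A=\Big\{z\in F:\varphi(z)\leq\int_A(\varphi\circ\eta)^*\,dP\text{ for all }\varphi\in F^*\Big\}.$$
If $P(A)=0$, then $Q_A=\{0\}$. Otherwise, apply Theorem \ref{bary} to $\eta|_A$ and the conditional probability. It shows that $Q_A$ is a nonempty subset of $P(A)\,\cconv\,\eta(A)$, with the displayed integral as its support function. Hence $Q_{A\cup A'}=\overline{Q_A+Q_{A'}}$ for disjoint $A$ and $A'$.

Let $\pi_k$ be the finite partition generated by $A_1,\dots,A_k$. By the last identity, we can choose inductively $z_k(A)\in Q_A$ for $A\in\pi_k$ so that
$$\sum_{A\in\pi_k}\Big\|z_k(A)-\sum_{A'\in\pi_{k+1},\,A'\subset A}z_{k+1}(A')\Big\|\leq2^{-k}.$$
For $B$ in the algebra generated by the $A_n$, the limit
$$\mu(B)=\lim_k\sum_{A\in\pi_k,\,A\subset B}z_k(A)$$
exists and belongs to $Q_B$. The map $\mu$ is finitely additive and $\|\mu(B)\|\leq R\,P(B)$. So $\boldsymbol 1_B\mapsto\mu(B)$ extends to a bounded operator $S$ from a closed subspace $\mathcal H$ of $L^2(P)$ into $F$. The functions $\boldsymbol 1_{A_n}/P(A_n)$ lie in a ball $\rho B_{\mathcal H}$, and $S$ sends the $n$-th of them into $\cconv\,\eta(A_n)$. The set $Y\cap S(\rho B_{\mathcal H})$ has the required properties.
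\end{proof}

\section{An integral form of Simons' inequality}\label{S3}

Let $\ell^1_+$ be the positive cone of $\ell^1$, let $(e_n)_{n\geq1}$ be the unit vectors, and put $\Delta_\infty=\{\lambda\in\ell^1_+:\|\lambda\|=1\}$. A nonempty subset $X$ of a Hausdorff topological vector space is \emph{$\sigma$-convex} if $\sum_n\lambda_nx_n$ converges to a point of $X$ for all $(x_n)\subset X$ and $\lambda\in\Delta_\infty$. Nonempty bounded closed convex subsets of Banach spaces are examples.

A $\sigma$-convex set is bounded, because $2^{-n}x_n\to0$ for each of its sequences. For fixed $(x_n)$, the affine map $T\lambda=\sum_n\lambda_nx_n$ is therefore continuous on $\Delta_\infty$, since $T\lambda-T\lambda'\in\frac12\|\lambda-\lambda'\|(X-X)$.

The proof below combines three classical ideas: playing a best reply to a randomly perturbed strategy (Hannan \cite{Ha}), differentiation almost everywhere along coordinate directions (compare \cite{Ar}), and a maximality argument of Bishop--Phelps type \cite{BP}.

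\begin{theorem}\label{integral}
Let $X$ be $\sigma$-convex, $Y$ a nonempty set and $f:X\times Y\to\R$. Suppose that:

$(i)$ $f$ is convex on $X$ and attains its suprema on $Y$,

$(ii)$ $v(x):=\max_{y\in Y}f(x,y)$ is lower semicontinuous or bounded above on $X$.

Let $(x_n)\subset X$ and let $r<\inf_Xv$ be real. Then there are a probability space $(\Omega,\Sigma,P)$, a map $\eta:\Omega\to Y$, a constant $M\geq0$ and bounded measurable functions $h_n\leq M$ such that, for all $n$,
$$h_n(t)\leq f(x_n,\eta(t))\ \text{ for every }t\in\Omega,\qquad\int h_n\,dP\geq r.$$
\end{theorem}

\begin{proof}
Subtracting $r$ from $f$, we may assume that $r=0$ and $c:=\inf_Xv>0$. For $u\in\ell^1_+\setminus\{0\}$, put
$$\Phi_y(u)=\|u\|\,f(T(u/\|u\|),y),\qquad\Phi(u)=\max_{y\in Y}\Phi_y(u),$$
and let these functions vanish at $0$. They are sublinear on $\ell^1_+$. Moreover $\Phi_y(e_n)=f(x_n,y)$ and $\Phi(u)\geq c\|u\|$.

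\vskip2mm
{\bf Step 1.} There are $w\in\ell^1_+$ and $N\geq0$ such that
\begin{equation}\label{eqw}
\Phi(w+d)\leq N\quad\text{for }d\in\ell^1_+,\ \|d\|\leq1.
\end{equation}
If $v$ is bounded above, take $w=0$. If $v$ is lower semicontinuous, so is $\Phi$. By Baire's theorem $\Phi$ is then bounded on a nonempty relatively open subset of $\ell^1_+$, and we rescale.

Next, if a sequence $(u^k)$ in $\ell^1_+$ increases coordinatewise to $u\in\ell^1_+$, and $u\geq w$, then
\begin{equation}\label{eqlsc}
\Phi(u)\leq\liminf_k\Phi(u^k).
\end{equation}
Indeed, $\delta_k=\|u-u^k\|$ tends to $0$, and \eqref{eqw} gives $\Phi(u+\delta_kw)\leq\Phi(u^k)+\delta_kN$. The function $s\mapsto\Phi(u+sw)$ is finite and convex on $[-1,\infty)$, hence continuous at $0$.

\vskip2mm
{\bf Step 2.} Put $b_n=2^{-n-1}$, $b=(b_n)$ and $D=2w+b+\ell^1_+$. For $u\in D$ and $\sigma\in B_{\ell^\infty}$, \eqref{eqw} gives
$$0\leq\Phi\big(u+(b_n\sigma_n)_n\big)\leq\Phi(u-w-b)+N.$$
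This is a bounded convex function of $\sigma$, so it is Lipschitz on $\frac12B_{\ell^\infty}$.

Let $\Omega=[0,1]^{\N}$, with the product Lebesgue measure $P$, and let $\xi(t)=(b_n^2t_n)_n$. The map $t\mapsto(b_nt_n)_n$ is continuous from $\Omega$ into $\frac14B_{\ell^\infty}$. Hence $t\mapsto\Phi(u+\xi(t))$ is continuous for $u\in D$, and we can define
$$\Psi(u)=\int\Phi(u+\xi(t))\,dP(t)\geq c\|u\|.$$

The set $D_0=\{u\in D:\Psi(u)\leq\Psi(2w+b)\}$ is nonempty and bounded. By \eqref{eqlsc} and Fatou's lemma, it contains the limits of its increasing sequences. The norm is strictly increasing for the coordinatewise order, so every nonempty chain in $D_0$ has a cofinal nondecreasing sequence. Zorn's lemma gives a maximal element $u$ of $D_0$, and then
\begin{equation}\label{eqmax}
\Psi(u+se_n)>\Psi(u)\quad\text{for all }s>0,\ n\geq1.
\end{equation}

{\bf Step 3.} Put $z(t)=u+\xi(t)$. Let $h_n(t)$ and $h_n^+(t)$ be the left and right derivatives at $0$ of the convex function $s\mapsto\Phi(z(t)+se_n)$. For fixed $n$ and $0<|s|\leq b_n/4$, the difference quotients are continuous in $t$ and uniformly bounded, by the Lipschitz property in Step 2. So $h_n$ and $h_n^+$ are bounded Borel functions, and \eqref{eqmax} gives $\int h_n^+\,dP\geq0$.

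When the other coordinates of $t$ are fixed, $h_n(t)=h_n^+(t)$ except for countably many values of $t_n$. By Fubini's theorem, $\int h_n\,dP\geq0$. Writing $z(t)+e_n=(u-2w)+(w+\xi(t))+(w+e_n)$, we also get
$$h_n(t)\leq\Phi(z(t)+e_n)-\Phi(z(t))\leq\Phi(u-2w)+2N,$$
a bound independent of $n$ and $t$.

Finally, choose $\eta(t)\in Y$ with $\Phi_{\eta(t)}(z(t))=\Phi(z(t))$. For $0<s\leq b_n$,
$$\Phi(z(t))\leq\Phi_{\eta(t)}(z(t)-se_n)+s\Phi_{\eta(t)}(e_n)\leq\Phi(z(t)-se_n)+sf(x_n,\eta(t)).$$
Letting $s\to0$ in the resulting difference quotient gives $h_n(t)\leq f(x_n,\eta(t))$.
\end{proof}

Fatou's lemma now yields Simons' inequality for sequences, in the form needed later. For the known bounded and linear versions, see \cite{Si1,DF,KO} and \cite[Theorem 10.5]{COR}.

\begin{corollary}\label{simons}
Let $X$, $Y$ and $f$ be as in Theorem \ref{integral}. Then every sequence $(x_n)$ in $X$ satisfies
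$$\inf_{x\in X}\max_{y\in Y}f(x,y)\leq\sup_{y\in Y}\limsup_nf(x_n,y).$$
\end{corollary}

\begin{proof}
For each real $r<\inf_Xv$, the functions $h_n$ have a common upper bound. Hence $r\leq\int\limsup_nh_n\,dP\leq\sup_y\limsup_nf(x_n,y)$.
\end{proof}

\section{Minimax theorems}\label{S4}

We begin with best replies for the maximizing player only. The classification of pairs is deduced in the second subsection.

\subsection{Minimax theorem with best replies for one player}

We use Sion's theorem \cite[Corollary 3.3]{Sio} in the following form. On a product of two convex subsets of topological vector spaces, one of them compact, $(\bullet)$ holds for every function that is quasiconvex and lower semicontinuous in the first variable, and quasiconcave and upper semicontinuous in the second.

\begin{theorem}\label{onesided}
Let $X$ be $\sigma$-convex and let $Y$ be a nonempty closed convex subset of a Banach space. Suppose that $Y$ has property (C) and that $f,g:X\times Y\to\R$ satisfy:

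$(i)$ $f$ is convex on $X$ and attains its suprema on $Y$,

$(ii)$ $v=\max_{y\in Y}f(\cdot,y)$ is lower semicontinuous or bounded above,

$(iii)$ $g$ is upper semicontinuous on $Y$, and is either concave on $Y$, or quasiconcave on $Y$ and convex on $X$,

$(iv)$ $f\leq g$.

Then,
$$\inf_{x\in X}\max_{y\in Y}f(x,y)\leq\sup_{y\in Y}\inf_{x\in X}g(x,y).$$
\end{theorem}

Condition $(ii)$ is automatic when $f$ is lower semicontinuous on $X$.

\begin{proof}
We may assume that $\inf_Xv>-\infty$. Fix $r<r_1<r_2<\inf_Xv$. The sets $Y_x=\{y\in Y:g(x,y)\geq r\}$ are closed and convex, and we must show that they have a common point. By property (C), it is enough to show that $\bigcap_nY_{x_n}\neq\emptyset$ for each sequence $(x_n)$ in $X$. Enlarging the sequence, we assume that its range is stable under rational convex combinations.

Apply Theorem \ref{integral} with $r_2$ to get $\eta$, $h_n$ and $M$. We first reduce to a bounded $\eta$. The sets $\Omega_R=\{\|\eta\|\leq R\}$, $R\in\N$, increase to $\Omega$, so their outer measures tend to $1$. Let $\widehat\Omega_R$ be a measurable hull of $\Omega_R$. For $R$ large and all $n$,
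$$\int_{\widehat\Omega_R}h_n\,dP\geq r_2-M(1-P(\widehat\Omega_R))\geq r_1P(\widehat\Omega_R).$$
Replace $\Omega$ by $\Omega_R$, with the trace $\sigma$-algebra and the probability
$$A\cap\Omega_R\longmapsto P(A\cap\widehat\Omega_R)/P(\widehat\Omega_R).$$
Now $\eta$ is bounded, and
$$h_n\leq M,\qquad h_n\leq g(x_n,\eta(\cdot)),\qquad\int h_n\,dP\geq r_1.$$

{\bf Case 1.} Suppose that $g$ is concave on $Y$. By Theorem \ref{bary}, $\eta$ has a barycenter $z\in Y$. Proposition \ref{jensen}$(i)$ gives $g(x_n,z)\geq r_1$ for all $n$.

\vskip2mm
{\bf Case 2.} Suppose that $g$ is quasiconcave on $Y$ and convex on $X$. The sets $A_n=\{h_n\geq r\}$ satisfy $P(A_n)\geq(r_1-r)/(M-r)>0$ and $\cconv\,\eta(A_n)\subset Y_{x_n}$. By Proposition \ref{jensen}$(ii)$, a weakly compact convex set $K\subset Y$ meets every $Y_{x_n}$. The functions $g(x,\cdot)$ are weakly upper semicontinuous, because their upper level sets are closed and convex.

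Fix $m$, and let $\Delta^\circ$ be the set of probability vectors in $\R^m$ with positive coordinates. Put $G(\lambda,y)=g(\sum_{i\leq m}\lambda_ix_i,y)$ on $\Delta^\circ\times K$. The functions $G(\cdot,y)$ and $\max_{y\in K}G(\cdot,y)$ are finite and convex, hence continuous on $\Delta^\circ$. The latter is at least $r$ at rational points, hence everywhere.

By Sion's theorem and weak compactness, there is $z\in K$ with $G(\lambda,z)\geq r$ for all $\lambda\in\Delta^\circ$. For $i\leq m$, $\lambda\in\Delta^\circ$ and $0<s<1$, convexity gives
$$r\leq G((1-s)e_i+s\lambda,z)\leq(1-s)g(x_i,z)+sG(\lambda,z).$$
Letting $s\to0$, we find $z\in K\cap Y_{x_1}\cap\dots\cap Y_{x_m}$. Since $m$ is arbitrary and $K$ is weakly compact, $\bigcap_nY_{x_n}\neq\emptyset$.
\end{proof}

The theorem has a version in which $Y$ is an arbitrary set. A function $g$ is \emph{supinf-concave} on $Y$ if $\sup_y\inf_xg(x,y)$ equals the supremum of $\inf_X\Psi$ over $\Psi\in\conv\{g(\cdot,y):y\in Y\}$ (see \cite[Definition 1]{Ba}). The next corollary contains \cite[Corollary 3]{Ba}, where the set $Z$ is separable.

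\begin{corollary}\label{free}
Let $X$ be $\sigma$-convex, $Y$ a nonempty set and $f,g:X\times Y\to\R$. Suppose that:

$(i)$ $f$ is bounded on $X\times Y$, convex on $X$ and attains its suprema on $Y$,

$(ii)$ the set $Z=\cconv\{f(\cdot,y):y\in Y\}\subset\ell^\infty(X)$ has property (C),

$(iii)$ $g$ is supinf-concave on $Y$ and $f\leq g$.

Then, $\inf_{x\in X}\max_{y\in Y}f(x,y)\leq\sup_{y\in Y}\inf_{x\in X}g(x,y)$.
\end{corollary}

\begin{proof}
The function $(x,z)\mapsto z(x)$ is bounded, convex on $X$, and continuous and affine on $Z$. Its supremum over $Z$ is attained and equals $\max_yf(x,y)$. Theorem \ref{onesided} gives $\inf_x\max_yf(x,y)\leq\sup_{z\in Z}\inf_Xz$. The last supremum is unchanged if $Z$ is replaced by $\conv\{f(\cdot,y):y\in Y\}$, and we conclude by $(iii)$.
\end{proof}

\begin{example}
In Theorem \ref{onesided}, convexity on $X$ cannot be weakened to quasiconvexity, even when $f=g$. Take $X=Y=\Delta_\infty$ and
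$$f(x,y)=\min\Big\{\frac12,\ \sum_{m<n}x_my_n\Big\}.$$
This function is Lipschitz, quasiconvex on $X$ and concave on $Y$. For all $x$ and $y$, we have $\max_Yf(x,\cdot)=1/2$ and $\inf_Xf(\cdot,y)=0$.
\end{example}

\subsection{Minimax theorem with best replies for both players}

Our counterexamples are modelled on Wald's game of naming the larger number \cite{Wa}, played on $\N$ or on $\omega_1$. For the role of this game among win-lose games, see \cite{Ho}. The following structure lets us place it on given convex sets while keeping best replies.

\begin{definition}
Let $I$ be $\N$ or $\omega_1$, and let $X$ be a convex subset of a Banach space $E$. An $I$-staircase in $X$ consists of points $(x_i)_{i\in I}$ of $X$ and affine functions $(p_i)_{i\in I}$ on $E$, with a common Lipschitz constant, such that:

$(s_1)$ $p_i(x_j)\leq0$ for $i\leq j$, and $p_i(x_j)\leq3/2$ for all $i,j$,

$(s_2)$ for each $x\in E$ there is $j\in I$ with $\sup_{i\in I}p_i(x)=\sup_{i\leq j}p_i(x)\geq1$.
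\end{definition}

\begin{lemma}\label{stair}
Let $X$ be a closed convex subset of a Banach space $E$.

$(i)$ If $X$ is unbounded, it has an $\N$-staircase.

$(ii)$ If $X$ fails property (C), it has an $\omega_1$-staircase.
\end{lemma}

\begin{proof}
$(i)$ By the uniform boundedness principle and convexity, there is a continuous affine function $\tau$ on $E$ with $\tau(X)\supset[0,\infty)$. For $i,j\geq1$, put $p_i=1+2^{-i}(1-\tau/i)$ and choose $x_j\in X$ with $\tau(x_j)=j(1+2^j)$. Then $(s_1)$ holds. For each $x$, the sequence $(p_i(x))$ tends to $1$ and is eventually larger than $1$. So it has a maximum, which gives $(s_2)$.

$(ii)$ Take families $(x_\alpha)$ and $(\varphi_\alpha)$ from Lemma \ref{freeseq}. Let $\varphi$ be a $w^*$-cluster point of the net $(\varphi_\alpha)$. It vanishes at every $x_\beta$, so the functions $p_\alpha=1-\varphi_\alpha+\varphi$ satisfy $(s_1)$. The choice of $\varphi$ gives $\sup_\alpha p_\alpha(x)\geq1$ for each $x\in E$. This supremum equals the supremum over some countable set of indices, which gives $(s_2)$.
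\end{proof}

\begin{lemma}\label{game}
Let $X$ and $Y$ be convex subsets of Banach spaces $E$ and $F$. Suppose that they have $I$-staircases $(x_i,p_i)$ and $(y_i,q_i)$, with the same $I$. Then there is a Lipschitz saddle function $f$ on $X\times Y$ which attains its infima on $X$ and its suprema on $Y$, and satisfies
$$\max_Yf(x,\cdot)\geq1\ \text{ for all }x\in X,\qquad\min_Xf(\cdot,y)\leq1/2\ \text{ for all }y\in Y.$$
Moreover, for each $y\in Y$ the minimum is attained at $x_j$ for all large $j$.
\end{lemma}

\begin{proof}
Let $L$ be a common Lipschitz constant of the $p_i$ and $q_i$. The functions $a=\sup_ip_i$ and $b=\sup_iq_i$ are finite, $L$-Lipschitz and at least $1$. Put
$$C_j=\conv\{x_k:k\geq j\},\qquad D_i=\conv\{y_k:k\geq i\}.$$
Since $i\leq j$ or $j\leq i$, $(s_1)$ gives $p_i(x)+q_j(y)\leq3/2$ on $C_j\times D_i$. Therefore, on $E\times F$,
\begin{equation}\label{eqcross}
p_i(x)-L\,d(y,D_i)\leq\tfrac32-q_j(y)+L\,d(x,C_j)\quad\text{for all }i,j.
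\end{equation}
Define on $E\times F$
\begin{align*}
H(x,y)&=\max\Big\{\tfrac32-b(y),\ \sup_i\big[p_i(x)-L\,d(y,D_i)\big]\Big\},\\
G(x,y)&=\min\Big\{a(x),\ \inf_j\big[\tfrac32-q_j(y)+L\,d(x,C_j)\big]\Big\}.
\end{align*}
We have $H\leq G$, by \eqref{eqcross} and the inequalities $p_i\leq a$, $q_j\leq b$ and $\frac32-b(y)\leq a(x)$. The function $H$ is convex in $x$ and $L$-Lipschitz in each variable, and $G$ is concave in $y$.

Let $f(x,\cdot)$ be the concave envelope of $H(x,\cdot)$ on $F$:
$$f(x,y)=\sup\sum_k\lambda_kH(x,y+z_k),$$
where the supremum runs over finite probability vectors $(\lambda_k)$ and points $z_k\in F$ with $\sum_k\lambda_kz_k=0$. Then $H\leq f\leq G$, and $f$ is concave in $y$. The formula shows that $f$ is convex in $x$ and $L$-Lipschitz in each variable. In particular,
$$\tfrac32-b(y)\leq f(x,y)\leq a(x).$$

Fix $x$ and take $j$ with $a(x)=\sup_{i\leq j}p_i(x)$. Since $y_j\in D_i$ for $i\leq j$, we have $H(x,y_j)\geq a(x)$. So $f(x,\cdot)$ attains its maximum $a(x)\geq1$ at $y_j$. Likewise, fix $y$. For all large $j$ we have $b(y)=\sup_{i\leq j}q_i(y)$, and then $G(x_j,y)\leq\frac32-b(y)$. So $f(\cdot,y)$ attains its minimum $\frac32-b(y)\leq\frac12$ at these points $x_j$.
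\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $X$ and $Y$ be nonempty closed convex subsets of Banach spaces. The following are equivalent.

$(a)$ Every saddle function $f:X\times Y\to\R$ which attains its infima on $X$ and its suprema on $Y$ satisfies
$$\inf_{x\in X}\max_{y\in Y}f(x,y)=\sup_{y\in Y}\min_{x\in X}f(x,y).$$

$(a')$ The same holds for every such function which is Lipschitz.

$(b)$ At least one of $X$, $Y$ is bounded, and at least one of $X$, $Y$ has property (C).
\end{theorem}

\begin{proof}
Clearly $(a)$ implies $(a')$. If $(b)$ fails, then both sets are unbounded or both fail (C). In either case, Lemmas \ref{stair} and \ref{game} show that $(a')$ fails.

Assume $(b)$ and let $f$ be as in $(a)$. Put $\beta=\sup_y\min_xf(x,y)$, a real number. We only need to prove that $\inf_x\max_yf(x,y)\leq\beta$. Exchanging the sets and changing the sign of $f$ if necessary, we may assume that $X$ is bounded, hence $\sigma$-convex.

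\vskip2mm
{\bf Case 1.} If $Y$ has property (C), apply Theorem \ref{onesided} with $g=f$.

\vskip2mm
{\bf Case 2.} Suppose that $X$ has property (C). Fix $y_0\in Y$. The sets $Y_n=\{y\in Y:\|y-y_0\|\leq n\}$ are $\sigma$-convex. The function $(y,x)\mapsto-f(x,y)$ is a saddle function on $Y_n\times X$ and attains its suprema on $X$. Theorem \ref{onesided} therefore gives
$$\inf_{x\in X}\sup_{y\in Y_n}f(x,y)\leq\sup_{y\in Y_n}\min_{x\in X}f(x,y)\leq\beta.$$
Choose $x_n\in X$ with $f(x_n,\cdot)\leq\beta+1/n$ on $Y_n$. Then $\limsup_nf(x_n,y)\leq\beta$ for every $y\in Y$. Corollary \ref{simons}, applied to $f$ on $X\times Y$, gives the required inequality.
\end{proof}

The same construction determines when attainment yields the inequality $(\bullet\bullet)$ of \cite{Ba} for all nets.

\begin{corollary}\label{nets}
Let $Y$ be a nonempty closed convex subset of a Banach space. Consider all pairs $(X,f)$ such that:

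$(i)$ $X$ is a nonempty bounded closed convex subset of a Banach space,

$(ii)$ $f:X\times Y\to\R$ is convex and lower semicontinuous on $X$,

$(iii)$ $f$ is quasiconcave, upper semicontinuous and attains its suprema on $Y$.

The following are equivalent.

$(a)$ $Y$ has property (C).

$(b)$ Every such pair satisfies $(\bullet)$.

$(c)$ Every such pair satisfies $(\bullet\bullet)$ for all nets in $X$.
\end{corollary}

\begin{proof}
Theorem \ref{onesided} gives $(a)\Rightarrow(b)$. The implication $(b)\Rightarrow(c)$ follows from $\inf_xf(x,y)\leq\limsup_\alpha f(x_\alpha,y)$. If $(a)$ fails, Lemma \ref{freeseq} gives a bounded closed convex set $X\subset Y$ without property (C). Lemmas \ref{stair} and \ref{game} then provide a function for which the net $(x_j)_{j<\omega_1}$ violates $(\bullet\bullet)$.
\end{proof}

\section{Applications to James boundaries and isometric preduals}\label{S5}

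Let $E$ be a Banach space and $K\subset E^*$ a nonempty $w^*$-compact convex set. A set $B\subset K$ is a \emph{James boundary} of $K$ if each $x\in E$ attains its maximum over $K$ at a point of $B$. Rod\'e \cite{Ro} proved that $K=\cconv\,B$ when $B$ is norm separable (see also \cite{Go}). Nonseparable versions, with assumptions on the topological type of $B$ or on the whole space, can be found in \cite{CMO,CFOT}. Theorem \ref{onesided} gives the following one.

\begin{corollary}
Let $B$ be a James boundary of $K$. If $\cconv\,B$ has property (C), then $K=\cconv\,B$.
\end{corollary}

\begin{proof}
Fix $k\in K$. Put $X=B_E$, $Y=\cconv\,B$ and $f(x,y)=\langle y-k,x\rangle$. For each $x$, the supremum over $Y$ is attained on $B$ and is nonnegative. Since $\inf_xf(x,y)=-\|y-k\|$, Theorem \ref{onesided} gives $d(k,Y)=0$.
\end{proof}

For separable spaces, the last statement is the theorem of Petunin and Plichko \cite{PP}.

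\begin{corollary}
Let $F$ be a Banach space with property (C) and let $E$ be a norm-closed subspace of $F^*$. Suppose that:

$(i)$ $E$ separates the points of $F$,

$(ii)$ every element of $E$ attains its norm on $B_F$.

Then, the canonical map $J:F\to E^*$ is a surjective isometry.
\end{corollary}

\begin{proof}
Fix $k\in B_{E^*}$ and apply Theorem \ref{onesided} to $f(x,y)=\langle Jy-k,x\rangle$ on $B_E\times B_F$. By $(ii)$, the supremum over $y$ is attained, and it equals $\|x\|-\langle k,x\rangle\geq0$. Hence $\inf_{y\in B_F}\|Jy-k\|=0$. Thus $J(B_F)$ is a norm-dense subset of $B_{E^*}$. The iteration used in the open mapping theorem shows that $J$ maps the open unit ball of $F$ onto that of $E^*$. Since $J$ is injective by $(i)$, it is a surjective isometry.
\end{proof}

The assumption on $F$ cannot be dropped: the space $F=\ell^1([0,1])$ and the subspace $E=C[0,1]$ of its dual satisfy $(i)$ and $(ii)$, but Lebesgue measure is not in the range of $J$.

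\end{document}
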